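# Asymptotic Normality of the Conditional Mean Estimator by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng, Gao and Phillips (2016) state that a Markov chain average of posterior draws is asymptotically equivalent to the maximum likelihood estimator, and hence asymptotically normal. This paper proves the result in any fixed dimension by reflecting the posterior about the maximum likelihood estimator. The argument needs no normal approximation to the posterior and no estimate of its normalising constant. The theorem is false exactly as printed. It is proved here with two provisos that the original proof uses without stating them: the observed information diverges and is locally stable, and the number of draws is large enough relative to the sample size. Counterexamples show that neither proviso can be dropped. The original tail assumption is weakened. The two second-order limits in the original paper are also incorrect, and the correct values are derived for a scalar parameter under further smoothness and tail conditions.

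**Keywords:** conditional mean estimation, Markov chain Monte Carlo, posterior mean, reflection

**JEL Classification:** C11, C13, C15

## 1 Introduction

A posterior mean is usually computed by averaging simulated draws. Its error as a point estimator therefore has two sources, the sample of size $n$ and the simulation of length $m$. Cheng, Gao and Phillips (2016), hereafter CGP, study the two together. Their main result, Theorem 2, says that the simulated average has the same normal limit as the maximum likelihood estimator (MLE). The central step is to show that the posterior mean and the MLE differ by a negligible amount.

The standard route to that step goes through posterior normality. Walker (1969) and Chen (1985) gave conditions for a normal limit of the posterior. Bickel and Yahav (1969) and Lehmann and Casella (1998, Section 6.8) obtained the limit in a form strong enough to control the mean, and Chernozhukov and Hong (2003) did so for general criterion functions. These authors also bound the posterior tails, which CGP control by assumption. On the central region, CGP expand the numerator and denominator of the posterior mean as Gaussian integrals and let the radius of the region grow.

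None of this work on the central region is needed. A density that is nearly symmetric on a ball contributes almost nothing to the mean there, whatever its shape. Symmetry is measured by a ratio of two values of the density, from which the normalising constant cancels.

The device has precedents. The closest is the skew-symmetric representation of a posterior in Pozza, Durante and Szabo (2024, Proposition 2), which builds on Wang, Boyer and Genton (2004) and exploits the same cancellation to improve posterior approximations. Spokoiny and Panov (2019) and Katsevich (2023) use symmetry and skewness to refine the Laplace approximation. Here reflection replaces that approximation.

The paper makes two contributions.

(i) It proves the three conclusions of CGP's Theorem 2(i), with a proof of the central step that takes a few lines. The tail assumption is weaker than theirs. Two provisos implicit in their proof are made explicit: a diverging and locally stable observed information, and sufficiently large $m$.

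(ii) It shows that the printed statement cannot be proved, because it fails without either proviso. The second-order limits in CGP's Theorem 1 and equation (3.5) are false as well. For a scalar parameter, under further smoothness and tail conditions, they are replaced by the correct limits.

All references to CGP concern the February 2016 working paper. I make no claim about the later version, Cheng, Gao and Phillips (2018).

Section 2 defines the estimator and Section 3 states the results. Section 4 gives the examples, and Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Conditional mean estimation

Let $\theta\in\mathbb R^d$ have true value $\theta_0$ and prior density $\pi$. Let $T_n$ be a summary statistic, possibly the whole sample, with log-likelihood $l_n$. The conditional density and conditional mean are

$$
f_n(\theta|T_n)=\frac{e^{l_n(\theta)}\pi(\theta)}{\int e^{l_n(t)}\pi(t)\,dt},\qquad
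\mu_n=\mathbb E[\theta|T_n]=\int\theta f_n(\theta|T_n)\,d\theta ,
$$

and both are assumed to exist. Given draws $\theta_{1n},\dots,\theta_{mn}$, the conditional mean estimator is

$$
\hat\theta_{mn}=\frac1m\sum_{j=1}^m\theta_{jn}.
$$

Let $\hat\theta_n$ be the MLE and let $\Delta_n=-l_n^{(2)}(\hat\theta_n)$, taken to be positive definite as in CGP. Convergence in probability and in distribution refer to data generated under $\theta_0$, together with the simulation. The letters $\phi$ and $\Phi$ denote the standard normal density and distribution function.

## 3 Asymptotic properties

Fix $c>0$. Let $C_n=\{\theta:\|\Delta_n^{1/2}(\theta-\hat\theta_n)\|<c\}$, let $D_n$ be its complement, and put

$$
R_n=\Delta_n^{1/2}\int_{D_n}(\theta-\hat\theta_n)f_n(\theta|T_n)\,d\theta .
$$

**Assumption 1.** The likelihood is twice continuously differentiable in $\theta$. The prior density is continuous and positive at $\theta_0$.

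**Assumption 2.** Given $T_n$, the draws form a stationary, Harris and geometrically ergodic Markov chain with mean $\mu_n$ and a finite moment of order $2+\epsilon_0$ for some $\epsilon_0>0$. The long-run variance matrix $\sigma_n^2$ of the chain is positive definite, with symmetric square root $\sigma_n$.

**Assumption 3.** $R_n\to_P0$.

**Assumption 4.** $\Delta_n^{1/2}(\hat\theta_n-\theta_0)\to_D N(0,I_d)$.

**Assumption 5.** $\Delta_n^{-1}\to_P0$. With probability tending to one $l_n$ is finite on $C_n$, and

$$
\eta_n=\sup_{\theta\in C_n}\big\|\Delta_n^{-1/2}\,l_n^{(2)}(\theta)\,\Delta_n^{-1/2}+I_d\big\|\to_P0 .
$$

Assumptions 1, 2 and 4 are those of CGP or weaker. Their Assumption 3 requires both $\int_{D_n}\theta f_n$ and $\int_{D_n}f_n$ to be $o_P(\Delta_n^{-1/2})$. Since $\hat\theta_n\to_P\theta_0$ under Assumptions 4 and 5, it implies Assumption 3 above. The weakening matters, because their version fails even for a normal posterior (Example 1).

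Assumption 5 is not listed in CGP. It is used in their (A.2)–(A.3), where the Hessian at an intermediate point is replaced by the Hessian at $\hat\theta_n$ and the prior is expanded over $C_n$. It is a local form of the usual conditions for posterior normality, as in Chen (1985).

**Theorem 1.** *Under Assumptions 1, 4 and 5,*

$$
\Delta_n^{1/2}(\mu_n-\hat\theta_n)=R_n+o_P(1). \tag{3.1}
$$

*If Assumptions 2 and 3 also hold, there are integers $m_0(n)$ such that, as $n\to\infty$ with $m\ge m_0(n)$,*

$$
\sqrt m\,\sigma_n^{-1}(\hat\theta_{mn}-\mu_n)\to_D N(0,I_d), \tag{3.2}
$$

$$
\Delta_n^{1/2}(\hat\theta_{mn}-\hat\theta_n)\to_P0, \tag{3.3}
$$

$$
\Delta_n^{1/2}(\hat\theta_{mn}-\theta_0)\to_D N(0,I_d). \tag{3.4}
$$

Equations (3.2)–(3.4) are the conclusions with the same numbers in CGP. Equation (3.1) shows that, given Assumptions 1, 4 and 5, Assumption 3 is necessary as well as sufficient for $\Delta_n^{1/2}(\mu_n-\hat\theta_n)\to_P0$.

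Equation (3.1) also links Assumption 3 to the classical tail condition, which says that $\int_{D_n}\|\Delta_n^{1/2}(\theta-\hat\theta_n)\|f_n$ vanishes in probability as $n\to\infty$ and then $c\to\infty$. If Assumption 5 holds for every $c$, then $R_n$ depends on $c$ only through an $o_P(1)$ term. The classical condition then gives Assumption 3 for every $c$.

The requirement $m\ge m_0(n)$ matches CGP's proof, whose step (A.11) lets $m\to\infty$ for a fixed chain. Their stated rate condition, $\Delta_n^{1/2}\sigma_n/\sqrt m\to0$, suffices for (3.3) and (3.4) when the draws are independent, by (3.1) and Chebyshev's inequality. It does not suffice for general chains (Example 3).

For the second-order results take $d=1$. Put $a_k=(\log\pi)^{(k)}(\theta_0)$ and $B_n=\{\theta:\Delta_n^{1/2}|\theta-\hat\theta_n|<\log\Delta_n\}$. Call $l_n$ *regular of order $k$* if it is $k$ times continuously differentiable on $B_n$ and $\sup_{B_n}|l_n^{(k)}/\Delta_n-\beta_k|\to_P0$ for some constant $\beta_k$.

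**Theorem 2.** *Let $d=1$, let Assumptions 1 and 4 hold, and let $\Delta_n\to_P\infty$. Suppose that $\pi$ is twice continuously differentiable near $\theta_0$, and that $\int_{B_n^c}f_n$ and $\int_{B_n^c}\theta f_n$ are $o_P(\Delta_n^{-1})$.*

*(i) If $l_n$ is regular of order 3, then*

$$
\Delta_n(\mu_n-\hat\theta_n)\to_P a_1+\beta_3/2. \tag{3.5}
$$

*Under Assumption 2 the same holds with $\hat\theta_{mn}$ in place of $\mu_n$, for $m\ge m_1(n)$ and suitable integers $m_1(n)$.*

*(ii) If $l_n$ is regular of orders 3 and 4, then for every $c>0$,*

$$
\Delta_n\Big(\int_{C_n}f_n(\theta|T_n)\,d\theta-\int_{-c}^c\phi\Big)\to_P \operatorname{Cov}\big(1\{|Z|<c\},Q(Z)\big), \tag{3.6}
$$

*where $Z\sim N(0,1)$, $A(u)=a_1u+\beta_3u^3/6$ and $Q(u)=a_2u^2/2+\beta_4u^4/24+A(u)^2/2$.*

These limits replace CGP's equation (3.5) and Theorem 1. They are the first terms of classical posterior expansions (Johnson, 1970) and are not new. They are included so that every conclusion in CGP's two theorems is accounted for.

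## 4 Examples

**Example 1 (the printed second-order limits).** Let the observations be independent $N(\theta,1)$, with $\theta_0=1$ and prior $N(1,1)$. Then $\hat\theta_n=\bar x$, $\Delta_n=n$, and the posterior is

$$
N\Big(\bar x+\frac{1-\bar x}{n+1},\ \frac1{n+1}\Big).
$$

With independent draws, all the hypotheses of Theorems 1 and 2 hold. CGP's Assumption 3 fails for every $c$, since $\int_{D_n}f_n\to_P2\Phi(-c)>0$.

Direct calculation gives

$$
n(\mu_n-\bar x)\to_P0,\qquad n\Big(\int_{C_n}f_n-\int_{-c}^c\phi\Big)\to_P c\,\phi(c)>0,
$$

in agreement with (3.5) and (3.6). CGP's formulas, in their (A.13) and (3.1), give $-\frac12\int_{-c}^cu^2\phi(u)\,du<0$ for both limits.

**Example 2 (Assumption 5 cannot be dropped).** This example has independent and identically distributed data and satisfies CGP's Assumptions 1–4 as printed. It is built so that a single observation determines the shape of the likelihood.

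*The model.* Let $b$ be smooth and nonnegative, and positive exactly on $(-c,c)$. Let it have its unique maximum at $b(0)=1$, with $b''(0)=-1$ and $\bar u=\int ub(u)\,du/\int b\ne0$. Let $w$ be smooth with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For $k\ge0$ put

$$
r_k=2^{-8^k},\qquad s_k=r_k^4,\qquad w_k(\theta)=w(\theta/s_k).
$$

Let $v_0=1-w_0$ and $v_k=w_{k-1}-w_k$. Each $v_k$ is nonnegative and vanishes near 0, and $\sum_{k\ge0}v_k(\theta)=1$ for $\theta\neq0$.

An observation is a pair $(k,z)\in\mathbb Z\times\mathbb R$. For $k\ge1$ its density is

$$
q_k\,\phi(z)\,G_{k,z}(\theta),\qquad q_k=\frac1{k(k+1)},\qquad G_{k,z}(\theta)=w_k(\theta)+2v_k(\theta)\,b(\theta/r_k-z).
$$

The total mass $S(\theta)$ of these outcomes equals 1 at $\theta=0$. Elsewhere it is smooth, and since $w_k=\sum_{j>k}v_j$,

$$
S(\theta)\le\sum_{j\ge1}v_j(\theta)\,(1-1/j+2q_j)\le1 .
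$$

Give $(-j,z)$, $j\ge0$, the density $(1-S(\theta))v_j(\theta)\phi(z)$. This completes a family of probability densities that is smooth in $\theta$ at every sample point. Take $\theta_0=0$, a smooth prior that is constant on $[-1,1]$, and the whole sample as $T_n$.

*The likelihood.* Under $\theta_0$ the indices $k_i$ have law $(q_k)$ and the $z_i$ are independent standard normals. Let $(K,Z)$ be the first observation with the largest index, so that $Z\sim N(0,1)$.

With probability tending to one, $K\ge n^{3/4}$ and every other index is at most $K-2$. Indeed, the probability that some index is at least $n^{3/4}$ and lies within 1 of another is $O(n^2n^{-9/4})$. On this event the factor $G_{k_i,z_i}$ of every other observation equals 1 on the support of $G_{K,Z}$, so the likelihood is proportional to $G_{K,Z}$.

Also with probability tending to one, $2s_K<r_K|Z|$ and $r_K(|Z|+c)<s_{K-1}$. Then

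$$
G_{K,Z}(\theta)=2\,(1-w_K(\theta))\,b(\theta/r_K-Z)+w_K(\theta).
$$

Hence $\hat\theta_n=r_KZ$ and $\Delta_n=r_K^{-2}$, which gives Assumption 4.

*The posterior.* The function $G_{K,Z}$ differs from $2b(\theta/r_K-Z)$ by at most 1, and only on $|\theta|\le2s_K$. Therefore $\int_{D_n}f_n$ and $\int_{D_n}\theta f_n$ are $O_P(s_K/r_K)=O_P(\Delta_n^{-3/2})$. CGP's Assumption 3 thus holds, even in its strengthened form, and independent draws satisfy their Assumption 2. However,

$$
\Delta_n^{1/2}(\mu_n-\hat\theta_n)\to_P\bar u\ne0,\qquad \int_{C_n}f_n\to_P1 .
$$

So CGP's (3.3), (3.4), (3.5) and Theorem 1 all fail, however fast $m$ grows.

**Example 3 (the condition on $m$ cannot be dropped).** Return to Example 1 and write $\tau_n^2=1/(n+1)$. Define $H$ on $\mathbb R/\mathbb Z$ by $H(v)=\Phi^{-1}(v+\frac12)$ for $0\le v<\frac12$ and $H(v+\frac12)=-H(v)$. Apart from a null set, $H$ is one-to-one, and it maps the uniform law to $N(0,1)$.

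Let $V_1$ be uniform. At each step add $1/(2N)$ with probability $1-\delta$, and otherwise draw afresh from the uniform law. Then $\theta_{jn}=\mu_n+\tau_nH(V_j)$ is a stationary, uniformly ergodic chain whose invariant law is the posterior.

Its autocorrelations are $t^k\rho(k)$, where $t=1-\delta$ and $\rho(k)=\int H(v)H(v+k/(2N))\,dv$. Since $\rho(k+N)=-\rho(k)=\rho(N-k)$,

$$
\frac{\sigma_n^2}{\tau_n^2}=\frac{2\sum_{k=0}^{N-1}t^k\rho(k)}{1+t^N}-1\to0\qquad\text{as }\delta\to0 .
$$

The ratio is positive for $\delta>0$, being an average of the Poisson kernel over the spectral measure of $\rho$.

Take $m=n$, $N=n^2$, and $\delta\le n^{-2}$ so small that $\sigma_n\le\tau_n$. Then $\Delta_n^{1/2}\sigma_n/\sqrt m\to0$, as CGP require. With probability tending to one, the $m$ steps contain no fresh draw and move $V_j$ by at most $1/(2n)$. As $H$ is continuous almost everywhere,

$$
\sqrt n\,(\hat\theta_{mn}-\mu_n)=H(V_1)+o_P(1).
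$$

Thus (3.2) and (3.3) fail, and the limit in (3.4) is $N(0,2)$.

## 5 Conclusions

Given a tail condition, the agreement between the posterior mean and the MLE follows from local symmetry of the posterior alone. This yields a short proof of the asymptotic normality of the conditional mean estimator, provided that the observed information diverges and is locally stable and that the chain is long enough. The examples show that neither proviso can be removed from the original statement.

## Appendix

Throughout, $p$ is the posterior density of $u=\Delta_n^{1/2}(\theta-\hat\theta_n)$, and we work on events whose probability tends to one.

### Proof of Theorem 1

**Step 1: reflection.** The substitution $u\mapsto-u$ gives

$$
\Delta_n^{1/2}(\mu_n-\hat\theta_n)-R_n=\int_{\|u\|<c}u\,p(u)\,du
=\frac12\int_{\|u\|<c}u\Big(1-\frac{p(-u)}{p(u)}\Big)p(u)\,du .
$$

Since $p$ is a probability density, the norm of this vector is at most $\frac c2\sup_{\|u\|<c}|1-p(-u)/p(u)|$. With $h=\Delta_n^{-1/2}u$,

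$$
\frac{p(-u)}{p(u)}=\frac{\pi(\hat\theta_n-h)}{\pi(\hat\theta_n+h)}\,\exp\{l_n(\hat\theta_n-h)-l_n(\hat\theta_n+h)\}.
$$

By Assumptions 4 and 5, $C_n$ shrinks to $\theta_0$, so the first factor tends to 1 uniformly. By Taylor's theorem at the maximum, both values $l_n(\hat\theta_n\pm h)$ lie within $c^2\eta_n/2$ of $l_n(\hat\theta_n)-\|u\|^2/2$. The exponent is therefore at most $c^2\eta_n=o_P(1)$ in absolute value. This proves (3.1).

**Step 2: the simulation error.** For fixed $n$, (3.2) is the Markov chain central limit theorem (Jones, 2004, Corollary 2), which CGP cite. For (3.3) and (3.4), only its consequence $\hat\theta_{mn}\to_P\mu_n$ is used, and that already follows from the ergodic theorem. For completeness, here is the martingale proof of Gordin and Lifšic (1978). It uses two standard facts.

- A Harris and geometrically ergodic kernel $P$ with invariant law $\nu$ satisfies $\int\|P^k(x,\cdot)-\nu\|_{TV}\,\nu(dx)=O(t^k)$ for some $t\in(0,1)$ (Jones, 2004, Remark 1).
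- If $\xi_j$ are stationary ergodic martingale differences with finite variance $v$, then $m^{-1/2}\sum_{j\le m}\xi_j\to_DN(0,v)$ (Billingsley, 1961).

Fix $n$, condition on $T_n$, and put $\psi(x)=a^\top(x-\mu_n)$ for a fixed vector $a$. Split $\psi$ according to whether $|\psi|\le L$. Applying the first fact to the bounded part and the moment condition to the rest gives

$$
\|P^k\psi\|_{L^2(\nu)}=O\big(Lt^{k/2}+L^{-\epsilon_0/2}\big).
$$

The choice $L=t^{-k/4}$ shows that $g=\sum_{k\ge0}P^k\psi$ converges in $L^2(\nu)$. Since $\psi=g-Pg$,

$$
\sum_{j=1}^m\psi(\theta_{jn})=\sum_{j=1}^m\big\{g(\theta_{j+1,n})-Pg(\theta_{jn})\big\}+g(\theta_{1n})-g(\theta_{m+1,n}).
$$

The terms in braces are stationary ergodic martingale differences with variance $\|g\|^2-\|Pg\|^2=\langle\psi,2g-\psi\rangle=a^\top\sigma_n^2a$. The last two terms are bounded in $L^2$. The second fact and the Cramér–Wold device give (3.2) as $m\to\infty$, conditionally on $T_n$, and hence unconditionally by bounded convergence.

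**Step 3: conclusion.** By Step 2, choose $m_0(n)$ so that for all $m\ge m_0(n)$ the law of the left side of (3.2) is within $1/n$ of $N(0,I_d)$ in the Prokhorov metric, and

$$
\Pr\big(\|\Delta_n^{1/2}(\hat\theta_{mn}-\mu_n)\|>1/n\big)\le1/n .
$$

Then (3.2) holds. Equation (3.3) follows from (3.1) and Assumption 3, and (3.4) follows from (3.3) and Assumption 4. ∎

### Proof of Theorem 2

Put $\varepsilon=\Delta_n^{-1/2}$ and $c_n=\log\Delta_n$. Write $p(u)=\kappa\,\phi(u)e^{r(u)}$ with $\kappa=p(0)/\phi(0)$. All $o_P$ terms below are uniform over $|u|<c_n$.

(i) The set $B_n$ shrinks to $\theta_0$. Expanding $\log\pi$ to first order and $l_n$ to third order gives

$$
r(u)=\varepsilon\big\{A(u)+o_P(1)(|u|+|u|^3)\big\}. \tag{A.1}
$$

As $\varepsilon c_n^3\to_P0$, we have $r=o_P(1)$, so $e^r-1$ has the same expansion. Integrating $p(u)$ over $|u|<c_n$ and using the tail condition gives $\kappa\to_P1$. Integrating $up(u)$ over the same symmetric interval gives

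$$
\Delta_n\int_{B_n}(\theta-\hat\theta_n)f_n\,d\theta=\frac1\varepsilon\int_{|u|<c_n}u\,p(u)\,du\to_P\mathbb E[ZA(Z)]=a_1+\beta_3/2 .
$$

The contribution of $B_n^c$ is $o_P(1)$ by the tail conditions, which proves (3.5). For the last claim, choose $m_1(n)$ as in Step 3, with $\Delta_n$ in place of $\Delta_n^{1/2}$.

(ii) Let $r_o$ and $r_e$ be the odd and even parts of $r$. Then $r_o$ satisfies (A.1), and one more term in each Taylor expansion gives

$$
r_e(u)=\varepsilon^2\big\{a_2u^2/2+\beta_4u^4/24+o_P(1)(u^2+u^4)\big\}.
$$

The even part of $e^r$ is therefore

$$
e^{r_e}\cosh r_o=1+\varepsilon^2\big\{Q(u)+o_P(1)(u^2+u^6)\big\}.
$$

Only this part contributes to integrals of $p$ over symmetric intervals. Both $p$ and $\phi$ give mass $o_P(\varepsilon^2)$ to $|u|\ge c_n$. Dividing the integral over $|u|<c$ by the integral over $|u|<c_n$ yields

$$
\int_{C_n}f_n\,d\theta=\frac{\Pr(|Z|<c)+\varepsilon^2\,\mathbb E[Q(Z)1\{|Z|<c\}]}{1+\varepsilon^2\,\mathbb E[Q(Z)]}+o_P(\varepsilon^2).
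$$

Expanding the ratio gives (3.6). ∎
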